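\documentclass[onecolumn, 12pt, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\EP}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The Capacity of the $N$-Relay Gaussian Diamond Network With Separated Source Gains Within a Vanishing Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chern and \"Ozg\"ur approximated the capacity of the $N$-relay Gaussian diamond network within $2\log N$ bits, and Li and Kim reduced the gap to $\log N$ bits. Both results use the cutset bound as the converse.

We prove a new converse and a matching achievable rate for networks whose source-to-relay SNRs differ from one another, and exceed one, by a factor of at least $r$. For large $r$, a closed-form expression gives the capacity within $O(r^{-1/8})$ bits, uniformly in $N$ and in the relay-to-destination gains. As $r\to\infty$, the largest gap between capacity and the cutset bound in this class tends to $\log\frac{N+1}{2}$ for odd $N$ and to $\log\frac{1+\sqrt{N^2+1}}{2}$ for even $N$. For two relays this is the logarithm of the golden ratio. For arbitrary gains, the same method determines the capacity within $\log(1+\kappa)+9.5$ bits, where $\kappa\le N$ measures how many relays have comparable source gains.
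\end{abstract}

\section{Introduction}
In the Gaussian diamond network, a source broadcasts to $N$ relays, which reach the destination over a multiple access channel (MAC). Its capacity is open even for $N=2$. Results for general Gaussian networks place it within $O(N)$ bits of the cutset bound \cite{adt,nnc}. Chern and \"Ozg\"ur \cite{co} improved this to $2\log N$ bits, and Li and Kim \cite{lk} to $\log N$ bits. These results leave open whether the remaining gap is due to the relaying strategy or to the upper bound, and where in the gap the capacity lies.

We answer both questions for networks whose source-to-relay SNRs are large and well separated. This includes the high-SNR regime in which these SNRs have distinct positive exponents. The gains of the second hop and the number of relays are unrestricted. We give a formula whose distance from capacity vanishes as the separation grows, uniformly in $N$. Like the cutset bound, the formula is a minimum over cuts, but the value of each cut is reduced by the cuts on both sides of it.

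The formula comes from two limited resources. The source can make its codebook sparse at the noise level of a relay, which lets that relay decode but leaves less information for the stronger relays. A relay can also forward part of its noise, which occupies signal space at the destination. Our converse shows that every code spends these resources along a monotone path in the unit square, and that each cut needs a certain share of the square's area. A strategy that combines decoding, compression and beamforming follows the best path.

For arbitrary gains, we obtain an approximation whose gap is governed by the number of relays with comparable source gains, rather than by $N$. When a constant fraction of the relays have comparable source gains, it does not improve on $\log N$.

\subsection{Related Work on the Diamond Network}
The model is due to Schein and Gallager \cite{schein}. A logarithmic gap was found independently of \cite{co} in \cite{swf}. Niesen and Diggavi \cite{nd} obtained a constant gap for symmetric networks. The $\log N$ gap of \cite[Prop.~1]{lk} is the best published one for arbitrary gains that we know. (It reads $\frac12\log N$ there because the channels are real.)

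The ingredients of our strategy are known. Combining partial decoding with compression goes back to Cover and El Gamal \cite{ceg}, and was developed for parallel relays with digital links in \cite{sssk,psss}. Beamforming of nested messages is the idea of \cite{lk}. Our contribution on this side is a choice of parameters that meets the converse.

Upper bounds below the cutset bound are known for a single relay \cite{wo,egn} and for two relays with digital links \cite{wops,gll}. Like the CEO converse of \cite{ceo}, they charge a relay for the noise that it forwards. We use the same idea, but must allow the noises of different relays to overlap in the MAC. We also use Bergmans' idea of following the entropy power of the codebook across noise levels \cite{bergmans}. Courtade's strong entropy power inequality \cite{courtade} links the two.

\section{Model}
We use the single-antenna complex model of \cite{co}, with gains known to all nodes. Logarithms are to base $2$. Let $a_i=|h_{is}|^2\,\mathrm{SNR}$ and $b_i=|h_{id}|^2\,\mathrm{SNR}$. We discard relays with a zero gain and order the others so that $a_1\ge\dots\ge a_N$. After scaling and phase correction, a block of $n$ channel uses is described by
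\[
Y_i=X+Z_i/\sqrt{a_i},\qquad Y=\sum_{i=1}^N V_i+Z .
\]
The noises $Z,Z_1,\dots,Z_N$ are independent $\mathcal{CN}(0,I_n)$ vectors. The source codeword satisfies $\mathbf E\|X\|^2\le n$. The signal $V_i$ is a function of $Y_i$ and satisfies $\mathbf E\|V_i\|^2\le nb_i$. The capacity $C$ is the supremum of the rates at which a uniform message can be decoded from $Y$ with vanishing error probability.

For $0\le k\le N$, \emph{cut $k$} places relays $1,\dots,k$ with the source. Put
\[
A_k=\sum_{i>k}a_i,\qquad B_k=\Big(\sum_{i\le k}\sqrt{b_i}\Big)^2 .
\]
The cutset bound $\ol C$ satisfies
\begin{equation}\label{eq:cutset}
\min_{\Lambda\subseteq\{1,\dots,N\}}\log\Big[\Big(1+\sum_{i\notin\Lambda}a_i\Big)\Big(1+\sum_{i\in\Lambda}b_i\Big)\Big]\le\ol C\le\min_k\log\big[(1+A_k)(1+B_k)\big].
\end{equation}
The left side is its value for independent Gaussian inputs. The right side follows from \cite[Sec.~IV]{co}.

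\begin{definition}
Set $a_{N+1}=1$. The network is \emph{$r$-separated} if $a_k\ge r\,a_{k+1}$ for $1\le k\le N$.
\end{definition}

\section{Main Result}
For a nonnegative vector $t=(t_0,\dots,t_N)$, write $t_{<k}=\sum_{j<k}t_j$, $t_{>k}=\sum_{j>k}t_j$ and $|t|=\sum_jt_j$. Define
\[
\zeta(t)=\max_{0\le k\le N}\frac{t_k+\sqrt{t_k^2+4\,t_{<k}\,t_{>k}}}{2}.
\]
Give cut $k$ the weight
\[
w_k=\frac1{a_{k+1}(1+B_k)},\qquad 0\le k\le N .
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c$ and $r_0$ such that, for all $r\ge r_0$ and all $N$, every $r$-separated network satisfies
\[
-\log\zeta(w)-c\,r^{-1/8}\;\le\;C\;\le\;-\log\zeta(w)+c\,r^{-1/2}.
\]
\end{theorem}

Below, $O(\cdot)$ hides only absolute constants and refers to sufficiently large $r$. Let
\[
\Gamma_N=\zeta(1,\dots,1)=\begin{cases}(N+1)/2,&N\text{ odd},\\ \big(1+\sqrt{N^2+1}\big)/2,&N\text{ even}.\end{cases}
\]

\begin{corollary}\label{cor:gap}
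The supremum of $\ol C-C$ over $r$-separated $N$-relay networks is $\log\Gamma_N+O(r^{-1/8})$. The network $a_k=r^{N+1-k}$, $b_k=r^k$ attains it up to this error, and has capacity
\[
C=N\log r-\log\Gamma_N+O(r^{-1/8}).
\]
\end{corollary}
\begin{proof}
Separation gives $1+A_k\le a_{k+1}r/(r-1)$, so $\ol C\le-\log\max_kw_k+O(1/r)$ by \eqref{eq:cutset}. Since $\zeta(w)\le\Gamma_N\max_kw_k$, Theorem~\ref{thm:main} bounds the gap from above. In the stated network, $w_k=r^{-N}(1+O(r^{-1/2}))$ for all $k$, which gives its capacity. If $k\le N$ is maximal with $\{1,\dots,k\}\subseteq\Lambda$, the product on the left of \eqref{eq:cutset} is at least $r^{N-k}r^k$. Hence $\ol C\ge N\log r$.
\end{proof}

\begin{remark}
Together with \cite{lk}, the corollary places the worst gap $\ol C-C$ over all gains in $[\log\Gamma_N,\log N]$. This interval is shorter than one bit for every $N$.
\end{remark}

The next theorem needs no separation. Define
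\[
B(s)=\Big(\sum_{i\le N:\,a_is\ge1}\sqrt{b_i}\Big)^2,\qquad \Omega=\int_0^1\frac{ds}{1+B(s)},\qquad \kappa=\max_{1\le k\le N}\frac{a_k+\dots+a_N}{a_k}.
\]

\begin{theorem}\label{thm:all}
For every $N$ and all gains,
\[
-\log\Omega-2.2\;\le\;C\;\le\;-\log\Omega+\log(1+\kappa)+7.3 .
\]
\end{theorem}
\begin{remark}
We always have $\kappa\le N$. If no interval $(s,2s]$ contains more than $m$ of $a_1,\dots,a_N$, then $\kappa\le2m$, however large $N$ is.
\end{remark}

Both halves of Theorem~\ref{thm:main} rest on a geometric description of $\zeta$. A \emph{path} is a sequence $(x_k,y_k)_{k=0}^{N+1}$ with
\[
0=x_0\le\dots\le x_{N+1}=1,\qquad 1=y_0\ge\dots\ge y_{N+1}=0 .
\]
For $0\le k\le N$ put
\[
\Delta_k=x_{k+1}y_k-x_ky_{k+1}=y_k(x_{k+1}-x_k)+x_k(y_k-y_{k+1}).
\]
This is twice the area of the triangle formed by the origin and two consecutive points. Inequalities between vectors are coordinatewise. Note that $\zeta$ is monotone, is homogeneous of degree one, and satisfies $\zeta(t)\ge\max_kt_k$.

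\begin{lemma}\label{lem:path}
Let $t$ and $\eta$ be nonnegative vectors.
\begin{enumerate}
\item[(a)] Every path satisfies $\zeta(\Delta)\le1$ and $|\Delta|\le2$.
\item[(b)] If $\zeta(t)\le1$, there is a path with $\Delta\ge t$ and $x_N=1$ such that $y_k=y_{k+1}$ whenever $k<N$ and $t_k=0$.
\item[(c)] $|t|\le2\zeta(t)$ and $\zeta(t+\eta)\le\zeta(t)+3|\eta|$.
\end{enumerate}
\end{lemma}

The lemma is proved in the appendix. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the two halves of Theorem~\ref{thm:main}, and Section~\ref{sec:all} proves Theorem~\ref{thm:all}.

\section{An Upper Bound on the Capacity}\label{sec:conv}
For a random vector $U\in\mathbb C^n$, let $\EP(U)=2^{h(U)/n}/(\pi e)$. We use the following result of Courtade \cite[Thm.~2]{courtade}, in real dimension $2n$. If $U$ has finite second moment and finite entropy, $G\sim\mathcal{CN}(0,\tau I_n)$ is independent of $U$, and $U\to U+G\to T$ is a Markov chain, then
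\begin{equation}\label{eq:sepi}
\EP(U+G)\,2^{-I(U;T)/n}\ge\EP(U)\,2^{-I(U+G;T)/n}+\tau .
\end{equation}

For use in Section~\ref{sec:all}, the next lemma allows $b_i=0$ and allows each relay independent private randomness.

\begin{lemma}\label{lem:conv}
Consider any code for an $r$-separated network with $r>1$. Put $q=r^{-1/2}$, $\gamma=(1-q)(1-q^2)/(1+q^2)$ and $\rho=2^{I(X;Y)/n}$. There are a path and a vector $\eta\ge0$ with
\[
|\eta|\le\frac{2q\,e^{q/(1-q)}}{(1-q)^2}
\]
such that, for $0\le k\le N$,
\begin{align}
\frac{\gamma\rho}{a_{k+1}(2+B_k)}&\le\Delta_k+\eta_k,\label{eq:area}\\
\gamma\rho\,w_k&\le x_{k+1}.\label{eq:plain}
\end{align}
\end{lemma}

\begin{proof}
Let $s_k=a_k/(1-q)$ and $T_k=Z+\sum_{j>k}V_j$, so that $T_0=Y$ and $T_N=Z$. For $1\le k\le N$ define
\[
x_k=\frac{\EP(X+Z/\sqrt{s_k})}{1+q^2},\qquad y_k=2^{[h(T_k|X)-h(T_0|X)]/n}.
\]
The $x_k$ are nondecreasing, and they are at most $1$ because $1/s_k\le q^2$. The $y_k$ are positive, at most $1$ and nonincreasing, because $V_k$ and $T_k$ are independent given $X$. Adding the two endpoints gives a path.

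\emph{Step 1: removing the strong relays.} Let $T'=T_k-Z+Z'$, where $Z'$ is an independent copy of $Z$, and let $V=(V_1,\dots,V_N)$. Then
\begin{align*}
h(T_0)-h(Z)=I(V;T_0)&\le I(V;T')+I(V;T_0|T')\\
&\le h(T_k)-h(Z)+h(T_0-T')-h(Z).
\end{align*}
Since $\mathbf E\|T_0-T'\|^2\le n(2+B_k)$, we get $h(T_0)-h(T_k)\le n\log(2+B_k)$. Also
\[
I(X;Y)=I(X;T_k)+h(T_0)-h(T_k)+n\log y_k .
\]
Therefore
\begin{equation}\label{eq:step1}
\rho\le(2+B_k)\,y_k\,2^{I(X;T_k)/n}.
\end{equation}
For $k=N$ this gives \eqref{eq:area} with $\eta_N=0$, because $\Delta_N=y_N$. Inequality \eqref{eq:plain} for $k=N$ follows from $\rho\le1+B_N$. We now fix $1\le k\le N$ and treat cut $k-1$.

\emph{Step 2: one observation that dominates the weak relays.} For $k\le j\le N$ let $\theta_j=q^{j-k}$ and
\[
U_j=\sqrt{\theta_j}\,Z_j+\sqrt{1-\theta_j}\,Z_j',
\]
where $Z_0',Z_k',\dots,Z_N'$ are fresh independent $\mathcal{CN}(0,I_n)$ vectors. Separation gives $\sum_{j=k}^Na_j/\theta_j\le s_k$, so we may define
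\[
W=\frac1{s_k}\bigg[\sum_{j=k}^N\sqrt{a_j/\theta_j}\;U_j+\Big(s_k-\sum_{j=k}^Na_j/\theta_j\Big)^{1/2}Z_0'\bigg].
\]
Per coordinate, $W$ has variance $1/s_k$, and its covariance with each $Z_j/\sqrt{a_j}$, $j\ge k$, is also $1/s_k$. The family $(Z_j/\sqrt{a_j}-W)_{j\ge k}$ is thus independent of $(X,W)$. Hence
\[
X\to X+W\to(V_k,\dots,V_N)\to T_{k-1}
\]
is a Markov chain. It follows that
\begin{align*}
I(X;Y)&\le I(X;X+W)+I(X;Y|V_k,\dots,V_N)\\
&\le n\log\big[s_k(1+q^2)x_k\big]+n\log(1+B_{k-1}).
\end{align*}
This proves \eqref{eq:plain} for cut $k-1$. As $\Delta_0=x_1$, it also proves \eqref{eq:area} for cut $0$, with $\eta_0=0$.

Now let $k\ge2$ and $T=T_{k-1}$. Using fresh randomness, split $W=W_1+W_2$ into independent Gaussian vectors of variances $1/s_{k-1}$ and
\[
\tau=1/s_k-1/s_{k-1}\ge(1-q)(1-q^2)/a_k .
\]
Then $X\to X+W_1\to X+W\to T$ is a Markov chain. Applying \eqref{eq:sepi} with $U=X+W_1$ and $G=W_2$ gives
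\[
\tau\,2^{I(X+W_1;T)/n}\le(1+q^2)\Big(x_k-x_{k-1}2^{-[I(X+W;T)-I(X+W_1;T)]/n}\Big).
\]
We have $I(X+W_1;T)\ge I(X;T)$ and
\[
I(X+W;T)-I(X;T)=I(W;T|X)\le I(U_k,\dots,U_N;T|X).
\]
Define $f_j=2^{-I(U_j,\dots,U_N;T_{j-1}|X)/n}$ for $k\le j\le N$, and $f_{N+1}=1$. With \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
\frac{\gamma\rho}{a_k(2+B_{k-1})}\le y_{k-1}(x_k-x_{k-1}f_k).
\end{equation}

\emph{Step 3: bounding $f_k$.} Write $U_{>j}=(U_{j+1},\dots,U_N)$. Given $X$, the pair $(Z_j,V_j)$ is independent of $(U_{>j},T_j)$, and $T_{j-1}=V_j+T_j$. Hence
\begin{equation}\label{eq:dp}
I(U_{>j};T_{j-1}|X)\le I(U_{>j};T_j|X)=-n\log f_{j+1},
\end{equation}
and
\begin{align*}
I(Z_j;T_{j-1}|X,U_{>j})&\le h(T_{j-1}|X,U_{>j})-h(T_j|X,U_{>j})\\
&\le h(T_{j-1}|X)-h(T_j|X)+I(U_{>j};T_j|X)\\
&=-n\log(f_{j+1}\,y_j/y_{j-1}).
\end{align*}
The conditional entropy power inequality, applied to the two summands of $U_j$ given $(X,U_{>j},T_{j-1})$, yields
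\[
2^{-I(U_j;T_{j-1}|X,U_{>j})/n}\ge1-\theta_j+\theta_j\,2^{-I(Z_j;T_{j-1}|X,U_{>j})/n}.
\]
By the chain rule and \eqref{eq:dp},
\begin{equation}\label{eq:rec}
f_j\ge f_{j+1}\big(1-\theta_j+\theta_jf_{j+1}\,y_j/y_{j-1}\big).
\end{equation}
For $j>k$ we have $y_{j-1}\le y_k$, so \eqref{eq:rec} implies
\[
1-f_j\le(1+\theta_j)(1-f_{j+1})+\theta_j(1-y_j/y_k).
\]
Iterating, and using $\prod_{i\ge1}(1+q^i)\le e^{q/(1-q)}$, we find
\[
2y_k(1-f_{k+1})\le\eta_{k-1}:=2e^{q/(1-q)}\sum_{j=k+1}^Nq^{j-k}(y_k-y_j).
\]
For $j=k$ we have $\theta_k=1$, and \eqref{eq:rec} gives $y_{k-1}f_k\ge y_kf_{k+1}^2\ge y_k-\eta_{k-1}$. Substituting this in \eqref{eq:step2} proves \eqref{eq:area}.

Finally, $\sum_k(y_k-y_{k+i})\le i$ for each $i\ge1$, and $\sum_{i\ge1}iq^i=q/(1-q)^2$. This gives the bound on $|\eta|$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $m$ be the largest index with $B_m\le1/q$. Let $\tilde w$ be $w$ with the entries $k<m$ set to zero. In the path of Lemma~\ref{lem:conv}, move all points with index $k\le m$ to $(0,1)$. The new path has $\tilde\Delta_m=x_{m+1}$ and $\tilde\Delta_k=\Delta_k$ for $k>m$.

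For $k>m$ we have $2+B_k\le(1+q)(1+B_k)$. Using \eqref{eq:area} for these cuts and \eqref{eq:plain} for cut $m$, we get $\gamma\rho\,\tilde w/(1+q)\le\tilde\Delta+\eta$. By Lemma~\ref{lem:path}(a) and (c),
\[
\rho\,\zeta(\tilde w)\le(1+q)(1+3|\eta|)/\gamma=1+O(q).
\]
For $k<m$ we have $w_k\le1/a_{k+1}\le q^{2(m-k)}(1+1/q)\,w_m$. So $|w-\tilde w|\le qw_m/(1-q)\le q\zeta(\tilde w)/(1-q)$, and Lemma~\ref{lem:path}(c) gives $\rho\,\zeta(w)\le1+O(q)$. This holds for every code, and Fano's inequality completes the proof.
\end{proof}

\section{Partial Decoding With Compression}\label{sec:ach}
The source sends a superposition of layers. Each relay decodes the coarse layers and quantizes what remains of its observation. Bin indices of the decoded layers are beamformed, and the quantized residuals are sent privately.

The first hop has parameters $0\le x_0\le\dots\le x_N=1$ and $p_1,\dots,p_N\in[0,1)$. Define
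\begin{gather*}
y_k=\prod_{j\le k}(1-p_j),\qquad \hat A_k=\sum_{j>k}p_ja_j,\qquad Q_k=1+\sum_{j>k}a_j(x_j-x_{j-1}),\\
M_k=Q_k+\hat A_kx_k,\qquad M_k'=Q_{k-1}+\hat A_kx_{k-1},
\end{gather*}
where sums stop at $j=N$. We require $\hat A_k<a_k$ for $1\le k\le N$. Then $M_N=1$ and
\begin{equation}\label{eq:M}
M_k'=M_k+(a_k-\hat A_k)(x_k-x_{k-1}),\qquad M_{k-1}=M_k'+p_ka_kx_{k-1}.
\end{equation}
Consequently the levels $g_k=M_0/(y_kM_k)$ and $g_k'=M_0/(y_kM_k')$ satisfy
\[
1=g_0\le g_1'\le g_1\le\dots\le g_N'\le g_N .
\]
The second hop has a private power fraction $\phi\in[0,1]$ and beamforming weights $L_{jk}\ge0$, $j\le k$, with $\sum_{k\ge j}L_{jk}^2\le1$. Put $D_k=(\sum_{j\le k}L_{jk}\sqrt{b_j})^2$ and $D_0=0$.

\begin{lemma}\label{lem:ach}
For any gains and any such parameters, the following hold.
\begin{enumerate}
\item[(a)] If $g_k-g_k'\le(1-\phi)D_k$ and $g_k'-g_{k-1}\le\phi b_k$ for $1\le k\le N$, then $C\ge\log M_0$.
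\item[(b)] $C\ge\log\mu$, where
\[
\mu=\min\Big\{\min_{0\le k\le N}y_kM_k\big(1+(1-\phi)D_k\big),\ \min_{k:\,p_k>0}y_kM_k'(1+\phi b_k)\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) \emph{Source and relays.} Let $X=S_0+\dots+S_N$, with layers from independent Gaussian codebooks, where $S_0+\dots+S_k$ has power $P_k=x_k/Q_k$. Layer $0$ has rate $\log(1+\hat A_0P_0)$. Layer $k\ge1$ has rate
\[
\log\frac{1+a_kP_k}{1+a_kP_{k-1}}=\log\frac{Q_{k-1}}{Q_k}.
\]
These rates add up to $\log M_0$. Relay $k$ decodes and subtracts $S_N,\dots,S_k$ by successive cancellation. If $p_k>0$, it quantizes the residual with a Gaussian test channel of noise variance $(1/p_k-1)/a_k$. The result $\hat Y_k$ is $S_0+\dots+S_{k-1}$ plus independent noise of variance $1/(p_ka_k)$.

\emph{Recovering the layers.} The destination proceeds through $k=N,\dots,1$. At stage $k$ it knows $S_j$ and $\hat Y_j$ for $j>k$. These provide an observation of $S_0+\dots+S_k$ with noise variance $1/\hat A_k$. It can therefore decode $S_k$ from a random bin index $J_k$ of rate
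\[
\log\frac{Q_{k-1}}{Q_k}-\log\frac{1+\hat A_kP_k}{1+\hat A_kP_{k-1}}=\log\frac{M_k'}{M_k}=\log\frac{g_k}{g_k'}.
\]
It then recovers $\hat Y_k$ from a Wyner--Ziv index $J_k'$ of rate
\[
\log\frac{1+\hat A_{k-1}P_{k-1}}{(1-p_k)(1+\hat A_kP_{k-1})}=\log\frac{M_{k-1}}{(1-p_k)M_k'}=\log\frac{g_k'}{g_{k-1}}.
\]
After stage $1$ it decodes $S_0$ from the quantized residuals.

\emph{Delivering the indices.} Relays $1,\dots,k$ know $J_k$, and relay $k$ knows $J_k'$. With independent Gaussian codebooks $F_k$ and $F_k'$, relay $j$ sends
\[
V_j=\sqrt{b_j}\Big(\sqrt{1-\phi}\sum_{k\ge j}L_{jk}F_k(J_k)+\sqrt\phi\,F_j'(J_j')\Big).
\]
By hypothesis, we can choose codebook powers at most one so that $F_k$ and $F_k'$ arrive with powers exactly $g_k-g_k'$ and $g_k'-g_{k-1}$. Successive decoding in the order $F_N,F_N',\dots,F_1,F_1'$ then supports the two rates above.

Shrinking all $p_k$ by a common factor close to one, and then slightly reducing the layer and index rates, makes every nontrivial rate constraint strict. Averaged over the codebooks, the transmitted layers are independent i.i.d.\ Gaussian sequences. The standard analyses of superposition coding, binning and distributed Wyner--Ziv coding \cite[Chs.~4, 5, 10--12]{egk}, \cite{oohama} thus apply to each step. A union bound over the first step in error shows that the error probability vanishes.

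(b) The term $k=0$ shows that $\mu\le M_0$, and we may assume $\mu>1$. Keeping $x_N=1$, decrease the quantities $p_1,\ x_1-x_0,\ p_2,\ x_2-x_1,\dots$ continuously to zero, one after another. This takes $M_0$ to $1$, so we can stop when $M_0=\mu$.

No $y_k$ has decreased. By \eqref{eq:M}, if $M_k$ or $M_k'$ has changed, it now equals $M_0$ and $y_k=1$, so the corresponding level is $1$. Hence $g_k\le1+(1-\phi)D_k$ for all $k$, and $g_k'\le1+\phi b_k$ when $p_k>0$. When $p_k=0$ we have $g_k'=g_{k-1}$. All levels are at least $1$, so (a) applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\eps=r^{-1/8}$ and $\phi=\eps^2$.

\emph{Step 1: beamforming weights.} Let $u_k=\sqrt{B_k}$ and $\sigma_j=\sum_{l\ge j}\sqrt{w_l/u_l}$. Choose $L_{jk}^2=\sqrt{w_k/u_k}\,/\sigma_j$, and put $w_k'=1/(a_{k+1}(1+D_k))$. Then $w_0'=w_0$. For $k\ge1$ we have $D_k\le B_k$, so $w_k\le w_k'\le w_kB_k/D_k$. Convexity of $s\mapsto s^{-2}$ gives $B_k/D_k\le\sum_{j\le k}(\sqrt{b_j}/u_k)L_{jk}^{-2}$. Therefore
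\[
\sum_{k\ge1}w_k'\le\sum_j\sqrt{b_j}\,\sigma_j^2=\sum_{k\ge1}w_k+2\sum_{1\le k<l}\sqrt{w_kw_l}\,(B_k/B_l)^{1/4}.
\]
For $k<l$ we have $B_k/B_l\le(1+B_k)/(1+B_l)\le r^{k-l}w_l/w_k$. Each term of the last sum is thus at most
\[
\eps^{2(l-k)}w_k^{1/4}w_l^{3/4}\le\eps^{2(l-k)}(w_k+3w_l)/4 .
\]
Summing and using Lemma~\ref{lem:path}(c), we obtain
\begin{equation}\label{eq:wprime}
|w'-w|=O(\eps^2)\,\zeta(w),\qquad \zeta(w)\le\zeta(w')\le(1+O(\eps^2))\,\zeta(w).
\end{equation}

\emph{Step 2: first-hop parameters.} Let $t=w'/\zeta(w')$, so that $\zeta(t)=1$ and $|t|\le2$. Call relay $k$ \emph{major} if $b_k\ge\eps^{-4}(1+B_{k-1})$, and \emph{minor} otherwise. For a minor relay,
\[
1+B_k\le1+2B_{k-1}+2b_k\le4\eps^{-4}(1+B_{k-1}),
\]
so $w_{k-1}\le4\eps^4w_k$. With \eqref{eq:wprime}, this gives $\sum_{k\text{ minor}}t_{k-1}=O(\eps^2)$.

Apply Lemma~\ref{lem:path}(b) to the vector obtained from $t$ by zeroing the entries $t_{k-1}$ with $k$ minor. Call the resulting path $(\bar x,\bar y)$, with areas $\bar\Delta$. Put $d_k=\eps t_{k-1}$ for major $k$ and $d_k=t_{k-1}/\eps$ for minor $k$. Then $\delta=\sum_kd_k=O(\eps)$, which is less than $1$ for large $r$. Choose
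\[
x_k=(1-\delta)\bar x_k+\sum_{j\le k}d_j,\qquad y_k=\eps+(1-\eps)\bar y_k\qquad(0\le k\le N),
\]
and $p_k=1-y_k/y_{k-1}$. Minor relays have $p_k=0$. Separation gives $a_k-\hat A_k\ge\lambda a_k$ with $\lambda=1-1/(r-1)$, so the parameters are admissible.

\emph{Step 3: the rate.} By \eqref{eq:M}, for $1\le k\le N$,
\begin{align*}
y_{k-1}M_{k-1}&\ge\lambda a_k\big[y_{k-1}(x_k-x_{k-1})+x_{k-1}(y_{k-1}-y_k)\big]\\
&\ge\lambda a_k\big[(1-\delta)(1-\eps)\bar\Delta_{k-1}+\eps d_k\big]\ge(1-O(\eps))\,a_kt_{k-1}.
\end{align*}
The last step uses $\bar\Delta_{k-1}\ge t_{k-1}$ for major $k$ and $\eps d_k=t_{k-1}$ for minor $k$. Also $y_NM_N\ge\bar y_N=\bar\Delta_N\ge a_{N+1}t_N$. Since $a_{k+1}t_k(1+D_k)=1/\zeta(w')$, the first minimum in Lemma~\ref{lem:ach}(b) is at least $(1-O(\eps))/\zeta(w')$.

If $p_k>0$, relay $k$ is major, and
\[
y_kM_k'(1+\phi b_k)\ge\eps\cdot\lambda a_k\eps t_{k-1}\cdot\eps^{-2}(1+B_{k-1})=\frac{\lambda t_{k-1}}{w_{k-1}}\ge\frac{\lambda}{\zeta(w')}.
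\]
Lemma~\ref{lem:ach}(b) and \eqref{eq:wprime} now give $C\ge-\log\zeta(w)-O(\eps)$.
\end{proof}

\subsection{Discussion}
In the network of Corollary~\ref{cor:gap}, all $N+1$ cuts have nearly the same weight, so the best path makes all $\Delta_k$ equal. It first runs along the top of the square, where the stronger half of the relays decode. It then runs down the right side, where the weaker half mainly compress. For $N=2$ the path is $(0,1),(x,1),(1,x),(1,0)$, with $\Delta=(x,\,1-x^2,\,x)$. Equality forces $1/x=(1+\sqrt5)/2$, and the weaker relay both decodes and compresses.

Partial decode-and-forward alone cannot reach this rate, with or without beamforming. If every $V_i$ is a function of reliably decoded message parts, Fano's inequality gives $H(V_i|X)=o(n)$. In Lemma~\ref{lem:conv} we then have $y_N\to1$, so $\sum_{k<N}\Delta_k\le1+o(1)$. Summing \eqref{eq:area} over $k<N$ limits the rate on this network to $N\log r-\log N+O(r^{-1/2})$. For large $N$ and $r$, this is almost one bit below capacity.

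\section{Arbitrary Channel Gains}\label{sec:all}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:all}]
Choose $K$ with $9^K\ge1+A_0$, and let $\alpha_l=9^{K+1-l}$. For $1\le l\le K$, group $l$ consists of the relays $i$ with $\alpha_{l+1}<1+A_{i-1}\le\alpha_l$. A group may be empty, and the $a_i$ in group $l$ add up to at most $\alpha_l$.

Replace group $l$ by one relay with incoming SNR $\alpha_l$ and outgoing SNR $(\sum_i\sqrt{b_i})^2$, the sum being over the group. This relay can simulate the group's observations by adding Gaussian noise of covariance $\mathrm{diag}(1/a_i)-\alpha_l^{-1}\mathbf 1\mathbf 1^{\mathsf T}$, which is positive semidefinite by Cauchy--Schwarz. It can then send the sum of the group's signals. The capacity therefore does not decrease.

The new network is $9$-separated. For its cut $l$, the role of $B_l$ is played by $B^+(1/\alpha_{l+1})$, where
\[
B^+(s)=\Big(\sum_{i:\,(1+A_{i-1})s>1}\sqrt{b_i}\Big)^2 .
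\]
With $q=1/3$, Lemma~\ref{lem:conv} has $\gamma=8/15$ and $|\eta|\le2.48$. Summing \eqref{eq:area}, and using $|\Delta|\le2$ and Fano's inequality, gives
\[
2^C\,\Sigma\le8.4,\qquad\text{where}\quad\Sigma=\sum_{l=0}^K\frac1{\alpha_{l+1}\big(2+B^+(1/\alpha_{l+1})\big)}.
\]
The function $B^+$ is nondecreasing and vanishes on $[0,1/\alpha_1]$. Splitting $[0,1]$ at the points $1/\alpha_l$ shows that $\int_0^1ds/(1+B^+(s))\le18\,\Sigma$.

If $s\le1$ and $(1+A_{i-1})s>1+\kappa$, then $a_is>1$, because $A_{i-1}\le\kappa a_i$. Hence $B^+(s/(1+\kappa))\le B(s)$, and the last integral is at least $\Omega/(1+\kappa)$. We conclude that $2^C\Omega\le151.2\,(1+\kappa)$, and $\log151.2<7.3$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
Let $\mu=2/(9\Omega)$. We show that $C\ge\log\mu$, which suffices since $\log(9/2)<2.2$. We may assume $\mu>1$. Discard the relays with $a_i<1$, which does not change $\Omega$. With $1/a_0=0$ and $a_{N+1}=1$,
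\[
\Omega=\sum_{k=0}^N\Big(\frac1{a_{k+1}}-\frac1{a_k}\Big)\frac1{1+B_k}\ge\frac1{1+B_N}.
\]
We use Lemma~\ref{lem:ach}(a) with $\phi=0$ and all $p_k=0$. Let $v_k=\mu/(1+\frac29B_k)$ and $m_k=\max\{1,v_k\}$, so that $m_0=\mu$ and $m_N=1$. Set $x_N=1$ and $x_k-x_{k-1}=(m_{k-1}-m_k)/a_k$. Summation by parts gives
\[
1-x_0\le\sum_{k=1}^N\frac{v_{k-1}-v_k}{a_k}\le\sum_{k=0}^N\Big(\frac1{a_{k+1}}-\frac1{a_k}\Big)v_k\le\frac92\,\mu\,\Omega=1,
\]
so the choice is admissible. It yields $M_k=m_k$, $g_k=\min\{\mu,1+\frac29B_k\}$ and $g_k'=g_{k-1}$.

It remains to find weights with $D_k=\frac29(B_k-B_{k-1})$. Take
\[
L_{jk}=\sqrt{\tfrac29(B_k-B_{k-1})}\;\frac{\sqrt{B_j}+\sqrt{B_{j-1}}}{B_k}.
\]
These give the required $D_k$, because $\sqrt{b_j}\,(\sqrt{B_j}+\sqrt{B_{j-1}})=B_j-B_{j-1}$. To check the power constraint, let $s=\sqrt{B_{j-1}/B_j}$. Since $\sum_{k>j}(B_k-B_{k-1})/B_k^2\le1/B_j$,
\[
\sum_{k\ge j}L_{jk}^2\le\tfrac29(1+s)^2(2-s^2)<1 .
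\]
Indeed, on $[0,1]$ the polynomial $(1+s)^2(2-s^2)$ is largest at $s=(\sqrt{17}-1)/4$, where it is below $4.41$.
\end{proof}

\section{Conclusion}
For diamond networks with large, well separated source gains, we determined the capacity up to an error that vanishes uniformly in the number of relays. The limiting worst-case gap to the cutset bound in this class is exactly $\log\Gamma_N$. For arbitrary gains, the error of our approximation depends only on $\kappa$. Whether the term $\log(1+\kappa)$ can be removed remains open. The obstacle is to determine how much relays of equal strength gain by averaging their observations over the MAC.

\appendix[Proof of Lemma~\ref{lem:path}]
For $z>0$, the inequality $\zeta(t)\le z$ holds if and only if
\begin{equation}\label{eq:quad}
t_kz+t_{<k}\,t_{>k}\le z^2\quad\text{for all }k .
\end{equation}

(a) Summing $\Delta_k\le(x_{k+1}-x_k)+(y_k-y_{k+1})$ gives $|\Delta|\le2$. Now fix $k$. If $y_k=0$ or $x_{k+1}=0$, then $\Delta_k+\Delta_{<k}\Delta_{>k}=0$. Otherwise,
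\[
\Delta_j\le\frac{x_{j+1}}{y_{j+1}}-\frac{x_j}{y_j}\quad(j<k),\qquad
\Delta_j\le\frac{y_j}{x_j}-\frac{y_{j+1}}{x_{j+1}}\quad(j>k),
\]
because the right sides equal $\Delta_j/(y_jy_{j+1})$ and $\Delta_j/(x_jx_{j+1})$. Hence $\Delta_{<k}\le x_k/y_k$ and $\Delta_{>k}\le y_{k+1}/x_{k+1}$. It follows that
\[
\Delta_k=x_{k+1}y_k\Big(1-\frac{x_k}{y_k}\cdot\frac{y_{k+1}}{x_{k+1}}\Big)\le1-\Delta_{<k}\Delta_{>k},
\]
which is \eqref{eq:quad} with $z=1$.

(b) Let $m\le N$ be the largest index with $t_{<m}\le1$. If $m<N$, then $t_{<m+1}>1$, so $t_m>0$ and
\[
t_{>m}\le t_{m+1}+t_{<m+1}\,t_{>m+1}\le1 .
\]
Take $(x_k,y_k)=(t_{<k},1)$ for $k\le m$, and $(x_k,y_k)=(1,t_{>k-1})$ for $k>m$. This is a path. It has $\Delta_k=t_k$ for $k\ne m$, and $\Delta_m=1-t_{<m}t_{>m}\ge t_m$. For $k<N$, the inequality $y_k>y_{k+1}$ can hold only if $t_k>0$. If $m<N$, then $x_N=1$ already. If $m=N$, raise $x_N$ to $1$, which decreases no $\Delta_k$.

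(c) By homogeneity, it suffices to assume $\zeta(t)\le1$ and to prove that $|t|\le2$ and $\zeta(t+\eta)\le z:=1+3|\eta|$. The first claim follows from (a) and (b). For the second,
\begin{align*}
(t_k+\eta_k)z+(t_{<k}+\eta_{<k})(t_{>k}+\eta_{>k})
&\le z(t_k+t_{<k}t_{>k})+z\eta_k+2(\eta_{<k}+\eta_{>k})+|\eta|^2\\
&\le z+2z|\eta|+z|\eta|=z^2 .
\end{align*}
By \eqref{eq:quad}, this completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{adt} A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.
\bibitem{nnc} S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.
\bibitem{co} B. Chern and A. \"Ozg\"ur, ``Achieving the capacity of the $N$-relay Gaussian diamond network within $\log N$ bits,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, 2014; arXiv:1207.5660.
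\bibitem{lk} J. Li and Y.-H. Kim, ``Partial decode--forward relaying for the Gaussian two-hop relay network,'' arXiv:1508.00443.
\bibitem{schein} B. Schein and R. G. Gallager, ``The Gaussian parallel relay network,'' in \emph{Proc. IEEE ISIT}, 2000.
\bibitem{swf} A. Sengupta, I.-H. Wang and C. Fragouli, ``Optimizing quantize-map-and-forward relaying for Gaussian diamond networks,'' in \emph{Proc. IEEE ITW}, 2012.
\bibitem{nd} U. Niesen and S. N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' arXiv:1008.3813.
\bibitem{ceg} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.
\bibitem{sssk} A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, 2008.
\bibitem{psss} S.-H. Park, O. Simeone, O. Sahin and S. Shamai, ``Multi-layer transmission and hybrid relaying for relay channels with multiple out-of-band relays,'' arXiv:1304.3826.
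\bibitem{wo} X. Wu and A. \"Ozg\"ur, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{egn} A. El Gamal, A. Gohari and C. Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139.
\bibitem{wops} X. Wu, A. \"Ozg\"ur, M. Peleg and S. Shamai, ``New upper bounds on the capacity of primitive diamond relay channels,'' in \emph{Proc. IEEE ITW}, 2019.
\bibitem{gll} D. G\"und\"uz, Y. Liu and Y. Liu, ``An improved upper bound on the capacity of the primitive diamond relay channel,'' arXiv:2610.12034.
\bibitem{ceo} Y. Oohama, ``Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, 2005.
\bibitem{bergmans} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, 1974.
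\bibitem{courtade} T. A. Courtade, ``Strengthening the entropy power inequality,'' arXiv:1602.03033. Journal version: ``A strong entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.
\bibitem{egk} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{oohama} Y. Oohama, ``Gaussian multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.
\end{thebibliography}
\end{document}
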